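# When the Bias of Voted Labels Can Be Undone: Recovering Malware Detection Metrics from the Voting Scorecard

Claude

*Autonomous unpublished manuscript*

***Abstract*— Without ground truth, malware detectors are often scored against their own vote. The resulting table, which we call the scorecard, is biased. We ask whether the table alone determines the true metrics. Throughout, the $n$ detectors are independent, their error probabilities are constant within each class, and the vote has a threshold $t$ with $2\le t\le n-1$. For detectors that are better than chance and have nonzero error probabilities, a scorecard has finitely many explanations, and at most one for each fraction of malicious files. For a majority vote of an odd number $n\ge5$ of detectors, this fraction is also determined among panels with no error probability above $1/2$ that satisfy a balance condition. An average error of at most $1/2-4/n$ in each class is enough. For such panels we give a globally convergent correction. With a fixed slack in the balance condition, it estimates the fraction from $m$ files with mean squared error $O(1/(m\kappa^6))$ plus an exponentially small term, where $\kappa$ measures the vote's advantage over chance. The constant does not depend on $n$. For small $\kappa$ and large $m$, no estimator has a better worst-case rate, even with access to every individual label. Uniqueness for arbitrary better-than-chance detectors with an unknown fraction remains open.**

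## I. Introduction

A malware study rarely knows which of its files are malicious. A common substitute is to call a file malicious when at least $t$ of $n$ detectors flag it [2]. Each detector then helps to produce the labels against which it is scored, so its measured error probabilities are biased however many files are collected.

Du *et al.* [1] computed this bias for majority voting and proposed to remove it by the method of moments. Their correction reads only the $2n+1$ numbers measured against the vote. It adjusts one detector at a time, keeping the biased values for the others. They left open the bias of the adjusted detector metrics, and their stated aim was the best attainable accuracy.

This approach rests on a question that [1] does not address: *is the truth still contained in the biased numbers?* There are as many equations as unknowns, and their degree grows with $n$. The equations could be singular or have several solutions. Spectral methods [3], [4] do not answer the question, because they use the joint behavior of pairs and triples of detectors, which the table does not record.

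### A. Key Contribution

Under the independence and constant-error assumptions of [1], we prove the following.

1) For every threshold $2\le t\le n-1$, the equations are nonsingular whenever the detectors are better than chance and have nonzero error probabilities (Theorem 1). Among such detectors, the scorecard and the fraction of malicious files determine all other metrics (Theorem 2). Both statements fail for $t=1$ and $t=n$.

2) For $3\le t\le n-2$, the scorecard also determines that fraction among *fair* and *balanced* panels (Definition 2). Balance can be dropped when the vote is sufficiently better than chance; for majority voting, an advantage of $C/\sqrt n$ suffices (Theorem 3).

3) For fair, balanced panels, the correction is a monotone variational inequality, which can be solved from any starting point. At interior parameters its bias is $O(1/m)$ (Theorem 4). For majority voting with odd $n$, a fixed slack in the balance condition and enough files, its error bound is free of $n$. When the vote is weak, the bound for the fraction matches a lower bound for all estimators (Theorem 5).

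Section II states the problem and treats general detectors. Section III treats an unknown fraction of malicious files. Section IV discusses implications and limitations, Section V covers related work, and Section VI concludes. Proofs are in the Appendix.

*Notations:*

- $m_0,m_1$: the numbers of benign and malicious files, with $\pi_c=m_c/m$
- $a_j=p_{+j}$: the false positive probability of detector $j$
- $b_j=1-p_{-j}$: one minus its false negative probability
- $q_{+j},q_{-j}$: its positive and negative predictive values
- $\Pr_p,\mathbb E_p$: the law and expectation of independent bits $X_1,\dots,X_n$ with mean vector $p$
- $S=\sum_jX_j$; in $S_{-j}$, $S_{-jk}$ and $S_{-jkl}$ the listed detectors are omitted
- $\bar x$, $\bar x_{-jk}$: the average of the entries of $x$, and the average without entries $j,k$
- $M[x,x']=x^{\mathsf T}Mx'$ and $M[x]=M[x,x]$; $\mathbf 1$ is the all-ones vector

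## II. Problem Statement and a Generic Characterization

### A. Problem Statement

There are $m$ files with fixed, unknown true labels, and $n\ge3$ detectors. Detector $j$ gives file $i$ the label $X_{ij}\in\{0,1\}$.

*Assumption 1 (the model of [1]): The $X_{ij}$ are independent. The mean of $X_{ij}$ is $a_j$ for a benign file and $b_j$ for a malicious file.*

Write $\theta=(\pi_1,a,b)$ and $\mathbb E_\theta=\pi_0\mathbb E_a+\pi_1\mathbb E_b$. The voted label is $Y=I(S\ge t)$, where $2\le t\le n-1$. *Majority voting* will mean that $n$ is odd and $t=(n+1)/2$.

*Definition 1 (Scorecard): The scorecard of $\theta$ is*
$$T(\theta)=\mathbb E_\theta(Y,\;X_1,\dots,X_n,\;X_1Y,\dots,X_nY).$$
*The observed scorecard $\hat T$ is the corresponding average over the files.*

Knowing $\hat T$ is the same as knowing the naïve estimates of [1], which treat $Y$ as the truth. We call $\theta$ *informative* if it belongs to
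$$\Theta=\{0<\pi_1<1,\quad 0<a_j<b_j<1\text{ for all }j\}.$$
Here $a_j<b_j$ means $p_{+j}+p_{-j}<1$, so a detector may miss most malware.

### B. A Generic Characterization

We use the coordinates
$$\mu=(1,\mathbb E_\theta X),\qquad y=\pi_1(1,b),$$
indexed by $0,\dots,n$. Then $\mu-y=\pi_0(1,a)$. The scorecard gives $\mu$, and the five metrics of [1] are
$$\pi_1=y_0,\quad p_{+j}=\frac{\mu_j-y_j}{1-y_0},\quad p_{-j}=1-\frac{y_j}{y_0},\quad q_{+j}=\frac{y_j}{\mu_j},\quad q_{-j}=1-\frac{y_0-y_j}{1-\mu_j}.\tag{1}$$

The key observation is that the rest of the scorecard is a gradient. Define
$$\Psi(p)=\mathbb E_p\binom{(S-t+1)_+}{2},\qquad \Phi(y)=y_0^2\,\Psi\Big(\frac{y_1}{y_0},\dots,\frac{y_n}{y_0}\Big),$$
$$g_0=-(t-1)(S-t)Y,\qquad g_j=(S_{-j}-t+1)Y\quad(1\le j\le n).$$

*Lemma 1: The vector $g$ is an invertible linear transform of $(Y,X_1Y,\dots,X_nY)$, and*
$$\mathbb E_\theta g=F_\mu(y):=\nabla\Phi(y)+\nabla\Phi(\mu-y).\tag{2}$$
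*The Jacobian of $F_\mu$ is the symmetric matrix $H(a,b)=\nabla^2\Phi(1,b)-\nabla^2\Phi(1,a)$. With $d=b-a$ and $p_s=a+sd$,*
$$H(a,b)[(w_0,w)]=\int_0^1D^3\Psi(p_s)[d,\;w-w_0p_s,\;w-w_0p_s]\,ds.\tag{3}$$
*The entries of $D^3\Psi(p)$ are $A_{jkl}(p)=\Pr_p(S_{-jkl}=t-2)$ for distinct indices, and zero otherwise. The block $N(a,b)$ of $H(a,b)$ on the indices $1,\dots,n$ has zero diagonal, and*
$$N_{jk}={\Pr}_b(S_{-jk}\ge t-1)-{\Pr}_a(S_{-jk}\ge t-1)\quad(j\ne k).\tag{4}$$

*Theorem 1: Let $2\le t\le n-1$. At every $\theta\in\Theta$, the matrix $H(a,b)$ has two positive and $n-1$ negative eigenvalues. Hence $T$ has an analytic local inverse at every point of $\Theta$.*

*Theorem 2: Let $2\le t\le n-1$. If $\theta,\theta'\in\Theta$ have the same scorecard and the same $\pi_1$, then $\theta=\theta'$. Every scorecard has finitely many preimages in $\Theta$.*

*Remark 1:* The range of $t$ is exact. If $t=1$ then $X_jY=X_j$, and if $t=n$ then $X_jY=Y$. Only $n+1$ numbers remain, and they cannot determine $2n$ error probabilities.

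### C. The Case of Symmetric Errors

*Corollary 1: Under majority voting, among panels with $p_{+j}=p_{-j}\in(0,1/2)$ for all $j$, the agreement rates $\Pr(X_j=Y)$ determine all error probabilities. The scorecard then determines $\pi_1$.*

## III. Estimators for an Unknown Fraction of Malicious Files

### A. Methodology

We proceed in three steps.

- Step 1: Find a convex family of panels on which the positive and negative directions of $H$ can be chosen independently of $\theta$.
- Step 2: Reflect the negative directions, which makes (2) a monotone equation, and solve it.
- Step 3: Use the strength of this monotonicity to bound the statistical error.

In this section $3\le t\le n-2$, and
$$\rho=\frac{t-2}{n-3},\qquad \alpha=\Pr\big(\mathrm{Binomial}(n-3,\rho)=t-2\big).$$
For majority voting, $\rho=1/2$ and $\alpha^2\le2/n$.

### B. Identifying All Five Metrics

*Definition 2 (Fair and balanced panels): A parameter with $0<\pi_1<1$ is* fair *if $0\le a_j\le\rho\le b_j\le1$ for all $j$. Its* margin vectors *are $\rho\mathbf 1-a$ and $b-\rho\mathbf 1$. For $3/4<\beta\le1$, a vector $x\ge0$ is $\beta$-*balanced *if*
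$$\bar x_{-jk}\ge\beta\bar x\quad\text{for all }j\ne k.$$
*The set $\Theta_\beta$ consists of the fair parameters whose two margin vectors are nonzero and $\beta$-balanced.*

Balance means that removing the two best detectors lowers the average margin by less than a quarter.

*Remark 2:* Under majority voting, a fair panel belongs to some $\Theta_\beta$ if each class satisfies one of the following conditions.

- The average error is below $1/2-4/(n+6)$. This suffices because $x_j+x_k\le1$.
- Every error probability is below $n/(2n+12)$. This bound is about $0.23$, $0.36$ and $0.44$ for $n=5$, $15$ and $47$.
- The error probabilities are equal and below $1/2$.

Let $\kappa(\theta)$ be the smallest off-diagonal entry of $N(\rho\mathbf 1,b)$ if $\pi_1\ge1/2$, and of $N(a,\rho\mathbf 1)$ otherwise. It is positive on $\Theta_\beta$. Under majority voting, $1/2+\kappa$ is the lowest accuracy, on the larger class, of a majority vote among $n-2$ of the detectors.

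Every $\Delta\in\mathbb R^{n+1}$ has a unique decomposition
$$\Delta=u(1,\rho\mathbf 1)+\lambda(0,\mathbf 1)+(0,v),\qquad \textstyle\sum_jv_j=0.$$
Let $R$ be the orthogonal reflection that changes the sign of $v$, and put
$$Q_\kappa(\Delta)=\kappa^3u^2/\alpha^2+\kappa n^2\lambda^2+\kappa\|v\|^2.$$

Let $\mathcal K_\mu$ be the set of $y=y_0(1,b)$ with $\mu-y=(1-y_0)(1,a)$, where $0\le y_0\le1$ and $a,b\in[0,1]^n$ have nonnegative, $\beta$-balanced margins. These conditions are linear in $y$, so $\mathcal K_\mu$ is a polytope. We set $\nabla\Phi(0)=0$. Then $F_\mu$ is Lipschitz on $\mathcal K_\mu$, because $H$ is bounded.

*Theorem 3: Let $3\le t\le n-2$ and $3/4<\beta\le1$.*

1) *The map $RF_\mu$ is monotone on $\mathcal K_\mu$. If $\theta\in\Theta_\beta$ has coordinates $(\mu,y)$, then every $y'\in\mathcal K_\mu$ satisfies*
$$\big\langle R(y'-y),\,F_\mu(y')-F_\mu(y)\big\rangle\ge c_\beta\,Q_{\kappa(\theta)}(y'-y),\tag{5}$$
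*where $c_\beta>0$ depends only on $\beta$. In particular, $T$ is injective on $\Theta_\beta$.*

2) *There is an absolute constant $C$ with the following property. If $\theta$ is fair and $\kappa(\theta)\ge C\alpha$, then no other fair parameter, balanced or not, has the same scorecard.*

### C. Designing the Corrected Estimators

Compute $\hat\mu$ and $\hat g$ from $\hat T$, and put $V(y)=R(F_{\hat\mu}(y)-\hat g)$. The *corrected estimator* is any $\hat y\in\mathcal K_{\hat\mu}$ with
$$\langle V(\hat y),\,y-\hat y\rangle\ge0\quad\text{for all }y\in\mathcal K_{\hat\mu}.\tag{6}$$
The estimated metrics follow from (1). Any quantity left undefined, for example because the polytope is empty, is set to $0$.

For a monotone, $L$-Lipschitz map on a nonempty compact convex set, (6) has a solution. The extragradient iteration with step $0<\eta<1/L$ converges to a solution from every starting point [5]. By Theorem 3, this applies to $V$.

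**Algorithm 1** Correcting a Scorecard

1. Compute $\hat\mu$ and $\hat g$, and choose any $y\in\mathcal K_{\hat\mu}$.
2. With $\Pi$ the Euclidean projection onto $\mathcal K_{\hat\mu}$, iterate $y\leftarrow\Pi\big(y-\eta V(\Pi(y-\eta V(y)))\big)$.
3. Apply (1) to the limit.

One evaluation of $V$ takes $O(n^3)$ arithmetic operations, by convolving Bernoulli distributions.

When $\pi_1$ is known, we instead fix $y_0=\pi_1$ and solve equations $1,\dots,n$ of $F_{\hat\mu}(y)=\hat g$ within $\Theta$. The proof of Theorem 2 shows that there is at most one solution. This version is defined for all $2\le t\le n-1$.

### D. Statistical Properties of the Corrected Estimators

*Theorem 4: Fix $n$, $t$ and $\theta$, and let $m\to\infty$ with $m\pi_1$ an integer. Suppose that either*

- *$2\le t\le n-1$, $\theta\in\Theta$ and $\pi_1$ is known; or*
- *$3\le t\le n-2$ and $\theta$ is interior to $\Theta_\beta$.*

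*Then the errors of the corrected metrics, multiplied by $\sqrt m$, converge jointly to a centered normal distribution. Each corrected metric has bias $O(1/m)$.*

The next theorem holds for finite samples. Its loss includes the error in the true positive fractions $y_j$.

*Theorem 5: Consider majority voting with odd $n\ge5$.*

1) *Let $3/4<\beta<\beta'\le1$. Suppose that $\theta\in\Theta_{\beta'}$ and that all its margins are at least $\gamma>0$. The estimator (6), computed with $\beta$, satisfies*
$$\mathbb E\Big[(\hat\pi_1-\pi_1)^2+\frac1n\sum_{j=1}^n(\hat y_j-y_j)^2\Big]\le\frac{C}{m\,\kappa(\theta)^6}+8n\,e^{-c\gamma^2\min(m_0,m_1)},\tag{7}$$
*where $C,c>0$ depend only on $\beta$ and $\beta'$.*

2) *There are absolute constants $c_0,c_1>0$ such that the following holds for $0<\kappa_*\le c_0$ and $m\ge\kappa_*^{-6}$. Every estimator of $\pi_1$ based on the full matrix $(X_{ij})$ has mean squared error at least $c_1/(m\kappa_*^6)$ on some instance with identical fair detectors, $\pi_1\in[1/4,3/4]$, $\kappa(\theta)\ge\kappa_*$, and margins at least $\kappa_*/\sqrt n$.*

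*Remark 3:* Consider all panels in $\Theta_{\beta'}$ that obey the three bounds at the end of part 2. The last term of (7) is at most $1/m$ once $m\ge C'n\kappa_*^{-2}\log(nm)$, with $C'$ depending only on $\beta,\beta'$. In this range, under the hypotheses of part 2, the corrected scorecard estimates $\pi_1$ at the minimax rate over these panels.

## IV. Discussion

### A. Real-World Implications

*Insight 1: Under Assumption 1, a published scorecard can be corrected without the underlying files or scan reports. It suffices that the panel is known to be fair and balanced, or that it is informative and $\pi_1$ is known.*

*Insight 2: Requiring one detection and requiring two are qualitatively different. With $t=1$, the scorecard cannot identify the error probabilities. With $t=2$ and known $\pi_1$, it identifies them among informative panels.*

### B. Further Comparison With [1]

The adjusted estimators of [1] are not consistent. Take $n=5$, $\pi_1=1/2$ and all error probabilities equal to $0.4$.

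If one detector errs with probability $p$ and the others with probability $q$, then it disagrees with the vote with probability
$$D(p,q)=p(1-q)^3(1+3q)+(1-p)q^3(4-3q).$$
The naïve estimates converge to $D(0.4,0.4)=0.2976$. By symmetry, the adjustment in [1, Eq. (20)] solves $D(p,0.2976)=0.2976$, so it converges to about $0.376$. The corrected estimates, for any $\beta\in(3/4,1)$, converge to $0.4$ by Theorem 4.

### C. Limitations

First, we have not proved that $T$ is injective on all of $\Theta$, and we know of no counterexample. This matters in practice: the VirusTotal panel in [1] includes detectors whose estimated false negative probability exceeds $1/2$. Theorems 1 and 2 allow such detectors, but Theorems 3 and 5 do not under majority voting.

Second, Assumption 1 excludes shared engines and errors that depend on the malware family.

Third, the constants are not optimized, so part 2 of Theorem 3 is meaningful only for large panels. We report no experiments.

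## V. Related Work

The model goes back to Dawid and Skene [6], and Kantchelian *et al.* [7] applied it to malware labels. Identifiability from the full distribution of the labels is well established [8]. For $n=3$ the scorecard is equivalent to that distribution, so our identification results are new only for larger panels.

Jaffe *et al.* [3] obtain consistent estimates from second and third moments, with error $O_P(m^{-1/2})$ for a fixed panel. They also separate the cases of known and unknown class proportions. Zhang *et al.* [4] combine a spectral start with EM. Neither method can be run on a scorecard.

Bonald and Combes [9] give the closest inversion result. For symmetric errors with average below $1/2-1/n$, they recover the error probabilities from $n$ average pairwise agreement rates, which satisfy quadratic equations. Sevuktekin and Singer [10] show that agreement with the other experts' majority preserves the ranking of good experts. Our results recover the values themselves from agreement with a vote, and they allow two error probabilities per detector. In medicine, Schiller *et al.* [11] study the related bias of composite reference standards.

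Lemma 2 below relies on the Lorentzian polynomials of Brändén and Huh [12]. Multiplying by truncated geometric series is a device used in [13]. The proof of Theorem 2 is in the spirit of Gale and Nikaidô [14]. The lower bound uses the standard two-point method [15] with matched moments.

## VI. Conclusion

Under Assumption 1, the scorecard is equivalent to the detectors' flag rates together with the gradient of an explicit potential. This structure identifies informative panels when $\pi_1$ is known, and fair, balanced panels when it is not. In the regime of Remark 3, reducing the data to the scorecard costs only a constant factor in the worst-case error for $\pi_1$. Open problems include injectivity on all of $\Theta$ and the extension to weighted votes.

## Appendix: Proofs of the Theorems

### A. Proof of Lemma 1

The function $\Psi$ is affine in each coordinate. Its derivatives in distinct coordinates are therefore expected finite differences:
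$$\partial_j\Psi=\mathbb E_p(S_{-j}-t+1)_+,\qquad \partial_{jk}\Psi={\Pr}_p(S_{-jk}\ge t-1),\qquad \partial_{jkl}\Psi=A_{jkl}.$$

Let $y=y_0(1,p)$. Since $(S_{-j}-t+1)_+=g_j$, we have $\partial_j\Phi=y_0\mathbb E_pg_j$. Also,
$$2\Psi=\mathbb E_p[(S-t+1)(S-t)_+],\qquad p\cdot\nabla\Psi=\mathbb E_p[S(S-t)_+].$$
Hence $\partial_0\Phi=y_0(2\Psi-p\cdot\nabla\Psi)=y_0\mathbb E_pg_0$. Adding the two classes gives (2), and differentiating gives $H$ and (4).

Next,
$$G:=\sum_{j=1}^ng_j=(n-1)(S-t)Y+(n-t)Y.\tag{8}$$
Because $1<t<n$, the pair $(g_0,G)$ determines $Y$ and $SY$ linearly. Then $g_j$ determines $X_jY$.

Finally, the derivative of $\Phi$ in the direction $(0,d)$ is $y_0\,d\cdot\nabla\Psi(p)$. Its Hessian at $(1,p)$, applied to $(w_0,w)$, is $D^3\Psi(p)[d,w-w_0p,w-w_0p]$. Integrating along $p_s$ gives (3). ∎

### B. Proof of Theorem 1

Call a homogeneous polynomial $\sum_ec_ex^e$ with nonnegative coefficients *admissible* if $\sum_ec_ex^e/e!$ is Lorentzian. We use three facts from [12].

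- (L1) Products of admissible polynomials are admissible [12, Cor. 3.8].
- (L2) If $P$ is admissible and $x^e$ has degree $\deg P-2$, then the matrix whose $(i,j)$ entry is the coefficient of $x^ex_ix_j$ in $P$ has at most one positive eigenvalue. For a quadratic with nonnegative coefficients, this condition is also sufficient.
- (L3) Powers of nonnegative linear forms are Lorentzian. Thus nonnegative linear forms are admissible. So is $h_r(z,\xi)=\sum_{i=0}^rz^i\xi^{r-i}$, whose normalization is $(z+\xi)^r/r!$.

*Lemma 2: For $\theta\in\Theta$, the matrix $N=N(a,b)$ has positive off-diagonal entries, one positive eigenvalue and $n-1$ negative eigenvalues.*

*Proof:* Positivity follows from $N_{jk}=\int_0^1\sum_{l\ne j,k}d_lA_{jkl}(p_s)\,ds$.

Couple the two classes as follows. Independently for each $l$, the pair (label under $a$, label under $b$) is $(1,1)$, $(0,0)$ or $(0,1)$ with probability $a_l$, $1-b_l$ or $d_l$. Put $r=t-2$ and $r'=n-t-1$. By (4), $N_{jk}$ is the probability that, among the detectors other than $j$ and $k$, at most $r$ have type $(1,1)$ and at most $r'$ have type $(0,0)$.

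In variables $\tau_1,\dots,\tau_n,z,w,\xi$, set
$$\ell_l=\tau_l+a_lz+(1-b_l)w+d_l\xi,\qquad P=h_r(z,\xi)\,h_{r'}(w,\xi)\prod_{l=1}^n\ell_l.$$
The coefficient of $z^rw^{r'}\xi^{n-2}\tau_j\tau_k$ in $P$ is $N_{jk}$, including the zero entries with $j=k$. By (L1)–(L3) and eigenvalue interlacing, $N$ has at most one positive eigenvalue. It has one, since $N[\mathbf 1]>0$.

It remains to exclude a kernel. Suppose that $Nx=0$ with $x_j\ne0$, and choose $k\ne j$. The matrix that (L2) assigns to $\ell_j\ell_k$ represents the form
$$2\ell_j\ell_k-a_ja_kz^2-(1-b_j)(1-b_k)w^2-d_jd_k\xi^2.$$
In its five variables, this form has one positive and four negative eigenvalues. Hence $\ell_j\ell_k+\epsilon\tau_j^2$ is admissible for small $\epsilon>0$.

Use this factor in $P$ in place of $\ell_j\ell_k$. The matrix $N$ becomes $N'=N+\epsilon N_{jk}e_je_j^{\mathsf T}$, which must again have at most one positive eigenvalue. But
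$$N'[sx+s'\mathbf 1]=s'^2N[\mathbf 1]+\epsilon N_{jk}(sx_j+s')^2$$
is positive for all $(s,s')\ne(0,0)$. This is a contradiction. ∎

By Lemma 2, $H$ is negative definite on a subspace of dimension $n-1$. By (3),
$$H[u(1,a)+\lambda(0,d)]=\int_0^1(\lambda-su)^2\,D^3\Psi(p_s)[d,d,d]\,ds>0$$
unless $u=\lambda=0$. So $H$ is positive definite on a plane, and its signature is as claimed. The Jacobian of $(\mu,y)\mapsto(\mu,F_\mu(y))$ is block triangular and therefore nonsingular. The inverse function theorem finishes the proof. ∎

### C. Proofs of Theorem 2 and Corollary 1

Fix $\mu$ and $y_0=\pi_1$. The informative parameters form the open box
$$\pi_1\mu_j<y_j<\min(\pi_1,\mu_j),\qquad 1\le j\le n.$$
Drop coordinate $0$, and let $F$ consist of components $1,\dots,n$ of $F_\mu$. Its Jacobian is $N$.

Suppose that $F(y)=F(y')$ with $y\ne y'$. Put $x^+=(y'-y)_+$ and $x^-=(y-y')_+$. Both are nonzero, because $\sum_jF_j$ is strictly increasing in every coordinate.

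For $(s,s')\in[0,1]^2$, the point $\min(y,y')+sx^++s'x^-$ lies in the box. At this point put
$$f=x^+\cdot F,\qquad h=(x^++x^-)\cdot F,$$
$$A=N[x^+]\ge0,\qquad B=N[x^+,x^-]>0,\qquad C=N[x^-]\ge0.$$
The plane spanned by $x^+$ and $x^-$ contains a vector on which $N$ is positive. By Lemma 2, it also contains one on which $N$ is negative. Hence $AC<B^2$.

The partial derivatives of $h$ are $A+B>0$ and $B+C>0$. Moreover,
$$h(s,0)\le h(1,0)=h(0,1)\le h(s,1).$$
So the level set of $h$ through $(0,1)$ is a differentiable graph over $s\in[0,1]$ that ends at $(1,0)$. Along it,
$$\frac{df}{ds}=A-B\,\frac{A+B}{B+C}=\frac{AC-B^2}{B+C}<0.$$
This contradicts $f(0,1)=f(1,0)$, and uniqueness follows.

A fiber of $T$ in $\Theta$ is semialgebraic, and it is discrete by Theorem 1. It is therefore finite. ∎

For Corollary 1, symmetry shows that the agreement rates do not depend on $\pi_1$. At $\pi_1=1/2$ they determine the scorecard, since $\mathbb EY=\mathbb EX_j=1/2$ and $\mathbb E[X_jY]=\Pr(X_j=Y)/2$. Theorem 2 then gives the error probabilities. The actual $\pi_1$ follows from $\mu_j=a_j+\pi_1d_j$. ∎

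### D. Proof of Theorem 3

We first study one class. For $x\in[0,1-\rho]^n$, let $H_x=H(\rho\mathbf 1,\rho\mathbf 1+x)$. Let $N$ be its block (4), and let $\kappa_x=\min_{j\ne k}N_{jk}$.

*Lemma 3:*

1) *$\kappa_x$ is nondecreasing in $x$, $\kappa_{x/2}\ge\kappa_x/2$, and $\kappa_x\le\alpha\sum_jx_j$.*
2) *If $x$ is $\beta$-balanced, then $H_x[R\Delta,\Delta]\ge c'_\beta Q_{\kappa_x}(\Delta)$, where $c'_\beta>0$ depends only on $\beta$.*
3) *For every $x$, we have $H_x[R\Delta,\Delta]\ge-\alpha n(\sum_jx_j)^2|u\lambda|-\alpha\|v\|^2$.*

*Proof:* We may assume that $x\ne0$.

*Step 1: a representation.* Let $Z_j$ be independent Bernoulli variables with means $z_j=x_j/(1-\rho)$. Let detector $j$ output $1$ if $Z_j=1$, and a Bernoulli$(\rho)$ bit otherwise. Its mean is then $\rho+x_j$.

With $r=t-2$, put
$$\alpha_i=\binom{n-3-i}{r-i}\rho^{r-i}(1-\rho)^{n-3-r}\quad(0\le i\le r),$$
and $\alpha_i=0$ for $i>r$. For $i\le r$,
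$$\frac{\alpha_{i+1}}{\alpha_i}=\frac{r-i}{(n-3-i)\rho}\le1.$$
In particular, $\alpha_1=\alpha_0=\alpha$.

Put $\nu_i=(1-\rho)\sum_{l<i}\alpha_l$ for $i\ge0$, and $\nu_i=i\nu_1$ for $i<0$. This sequence is nondecreasing and concave, with $\nu_2=2\nu_1$. Write $W=\sum_jZ_j$. Conditioning on $Z$ gives
$$A_{jkl}(\rho\mathbf 1+x)=\mathbb E\,\alpha_{W-Z_j-Z_k-Z_l},\qquad N_{jk}=\mathbb E\,\nu_{W-Z_j-Z_k}.\tag{9}$$

Thus $A_{jkl}$ is at most $\alpha$ and is nonincreasing in each margin. It follows that $N_{jk}$ is nondecreasing in $x$, concave along rays from $0$, and at most $\alpha\sum_lx_l$. This proves part 1.

Put $\Delta^+=u(1,\rho\mathbf 1)+\lambda(0,\mathbf 1)$. Since $H_x$ is symmetric,
$$H_x[R\Delta,\Delta]=H_x[\Delta^+]-N[v].\tag{10}$$

*Step 2: the first term of (10).* Let $p_s=\rho\mathbf 1+sx$, and define
$$B(s)=D^3\Psi(p_s)[x,x,\mathbf 1],\qquad B_i=\int_0^1s^iB(s)\,ds,\qquad J=\int_0^1s^2D^3\Psi(p_s)[x,x,x]\,ds.$$
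By (3), $B_0=N[x,\mathbf 1]$ and
$$H_x[\Delta^+]=Ju^2-2B_1u\lambda+N[\mathbf 1]\lambda^2.\tag{11}$$

The function $B$ is nonnegative and nonincreasing. So $B(s)=\sigma([s,1])$ for a measure $\sigma$ of mass $B(0)$, and $(i+1)B_i=\int s^{i+1}d\sigma$. The Cauchy–Schwarz and Hölder inequalities give
$$B_1^2\le\tfrac34B_0B_2,\qquad B_0^3\le3B(0)^2B_2.\tag{12}$$
We also have
$$B_0\ge\kappa_xn(n-1)\bar x,\qquad 2B_1\le B(0)\le\alpha n(n-1)(n-2)\bar x^2.\tag{13}$$

Now suppose that $x$ is $\beta$-balanced. By (9), for fixed $j$ and $k$, the numbers $A_{jkl}(p_s)$ are ordered in the same way as the $x_l$. Chebyshev's sum inequality gives
$$\sum_{l\ne j,k}x_lA_{jkl}\ge\bar x_{-jk}\sum_{l\ne j,k}A_{jkl}.$$
Hence $J\ge\beta\bar xB_2$.

By (9) again, the row sums of $N$ are ordered oppositely to the $x_j$. The same inequality gives $B_0\le\bar xN[\mathbf 1]$. Combining these bounds with (12) and (13),
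$$B_1^2\le\frac{3}{4\beta}\,J\,N[\mathbf 1],\qquad J\ge\frac{\beta\bar xB_0^3}{3B(0)^2}\ge\frac{\kappa_x^3}{4\alpha^2}.$$
Since $N[\mathbf 1]\ge\kappa_xn(n-1)$, equation (11) yields
$$H_x[\Delta^+]\ge\Big(1-\sqrt{\tfrac{3}{4\beta}}\Big)\Big(\frac{\kappa_x^3u^2}{4\alpha^2}+\kappa_xn(n-1)\lambda^2\Big).\tag{14}$$

*Step 3: the second term of (10).* For all $j,k$, including $j=k$,
$$\nu_{W-Z_j-Z_k}=\nu_W-(\nu_W-\nu_{W-1})(Z_j+Z_k)+(\nu_W-2\nu_{W-1}+\nu_{W-2})Z_jZ_k.$$
Multiply by $v_jv_k$ and sum over $j,k$. The first two terms vanish because $\sum_jv_j=0$. The third is nonpositive by concavity. Removing the diagonal and taking expectations gives
$$N[v]\le-\sum_jv_j^2\,\mathbb E\,\nu_{W-2Z_j}.\tag{15}$$
Since $W-2Z_j\ge-1$, the right side is at most $\alpha\|v\|^2$. Together with (10), (11) and (13), this proves part 3.

If $x$ is $\beta$-balanced, averaging the balance condition over $k$ gives
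$$z_j\le\frac{n+3}{3(n-1)}\sum_{k\ne j}z_k\le\frac23\sum_{k\ne j}z_k,$$
because $n\ge5$. We can therefore thin $W-Z_j$ to a sum $U$ of independent bits with mean $3z_j/2$. For integers $U\ge0$ we have $\min(U,2)\ge U-U(U-1)/6$. Also $\mathbb E[U(U-1)]\le(\mathbb EU)^2$. Hence
$$\mathbb E\,\nu_{W-Z_j}\ge\nu_1\mathbb E\min(U,2)\ge\nu_1\big(\tfrac32z_j-\tfrac38z_j^2\big)\ge\tfrac98\nu_1z_j.$$
No increment of $\nu$ exceeds $\nu_1$, so
$$\mathbb E\,\nu_{W-2Z_j}\ge\mathbb E\,\nu_{W-Z_j}-\nu_1z_j\ge\tfrac19\,\mathbb E\,\nu_{W-Z_j}\ge\kappa_x/9.$$
With (10), (14) and (15), this proves part 2. ∎

*Part 1 of the theorem.* We have
$$H(a,b)=H(a,\rho\mathbf 1)+H(\rho\mathbf 1,b).$$
Lemma 3 also applies to the first summand. Indeed, exchanging the labels $0$ and $1$ in (3) replaces $(t,\rho,u)$ by $(n-t+1,1-\rho,-u)$ and leaves $\alpha$ unchanged.

Let $\Delta=y'-y$. The left side of (5) is the integral of $H[R\Delta,\Delta]$ along $y+s\Delta$, $0\le s\le1$. This segment lies in $\mathcal K_\mu$, so both classes contribute nonnegatively. This proves monotonicity.

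Suppose that $\pi_1\ge1/2$; the other case is symmetric. Along the segment, the malicious margin vector is a convex combination of the two endpoint margins. For $s\le1/3$, the weight of the margin at $\theta$ is
$$\frac{(1-s)\pi_1}{(1-s)\pi_1+sy_0'}\ge\frac12.$$
Part 1 of Lemma 3 then gives $\kappa_x\ge\kappa(\theta)/2$ on this third of the segment. Part 2 gives (5) with $c_\beta=c'_\beta/24$. Equal scorecards make the left side of (5) zero, so $T$ is injective on $\Theta_\beta$.

*Part 2 of the theorem.* Take $\beta=4/5$ and $\kappa=\kappa(\theta)$. Join $\theta$ to a fair parameter with the same scorecard by the same kind of segment. All its points are fair.

A margin vector that is not $4/5$-balanced satisfies $\sum_lx_l<5(x_j+x_k)\le10$ for some $j,k$. It therefore has $\kappa_x<10\alpha$. So if $\kappa\ge20\alpha$, the larger class of $\theta$ stays balanced for $s\le1/3$.

Apply part 2 of Lemma 3 to the balanced margins and part 3 to the others. This gives
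$$0\ge c_{4/5}Q_\kappa(\Delta)-200\alpha n|u\lambda|-2\alpha\|v\|^2.$$
Now $Q_\kappa(\Delta)\ge2\kappa^2n|u\lambda|/\alpha+\kappa\|v\|^2$. If $\kappa/\alpha$ exceeds a large absolute constant, the right side above is at least $c_{4/5}Q_\kappa(\Delta)/2$. Hence $\Delta=0$. ∎

### E. Proof of Theorem 4

For $\hat T$ in a fixed small neighborhood of $T(\theta)$, the equations have an exact solution near $\theta$ that is analytic in $\hat T$. This follows from Lemma 2 in the first case and from Theorem 1 in the second.

In the first case, this solution is the estimator by the proof of Theorem 2. In the second, it lies in $\Theta_\beta$, and (5) and (6) force $\hat y$ to equal it.

The vector $\hat T$ is an average of independent bounded vectors with mean $T(\theta)$. By Hoeffding's inequality, it leaves the neighborhood with exponentially small probability. The central limit theorem and the delta method give the normal limit. All estimates lie in $[0,1]$, so a second-order Taylor expansion gives bias $O(1/m)$. ∎

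### F. Proof of Theorem 5

*Part 1.* Let $a^\circ,b^\circ$ be the observed flag rates within the two true classes. Put $\theta^\circ=(\pi_1,a^\circ,b^\circ)$. Its coordinates are $(\hat\mu,y^\circ)$, where $y^\circ=\pi_1(1,b^\circ)$.

Let $\mathcal E$ be the event that every margin of $\theta^\circ$ has relative error at most $(\beta'-\beta)/(\beta'+\beta)$. Hoeffding's inequality gives
$$\Pr(\mathcal E^c)\le4n\,e^{-c\gamma^2\min(m_0,m_1)}.$$
The loss is at most $2$, which accounts for the last term of (7).

Write $\kappa=\kappa(\theta)$. On $\mathcal E$ we have $\theta^\circ\in\Theta_\beta$ and, by Lemma 3, $\kappa(\theta^\circ)\ge\kappa/2$.

For a function $\phi$ of one row of labels, define
$$e(\phi)=\frac1m\sum_i\phi(X_{i1},\dots,X_{in})-\mathbb E_{\theta^\circ}\phi.$$
Given $(a^\circ,b^\circ)$, the columns are independent and uniformly permuted within each class. So the second term is the conditional expectation of the first, and
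$$\mathbb E\,e(\phi)^2\le\frac1m\max(\mathrm{Var}_a\phi,\mathrm{Var}_b\phi).\tag{16}$$

Let $\Delta=\hat y-y^\circ$. For majority voting, (8) gives $g_0+G/2=(n-1)Y/4$. On $\mathcal E$, (5) and (6) therefore imply
$$\tfrac18c_\beta Q_\kappa(\Delta)\le\langle R\Delta,e(g)\rangle=\frac{n-1}{4}\,u\,e(Y)+\lambda\,e(G)+\sum_jv_j\,e(X_jY).$$
By the Cauchy–Schwarz inequality,
$$Q_\kappa(\Delta)\le C\Big(\frac{\alpha^2n^2e(Y)^2}{\kappa^3}+\frac{e(G)^2}{\kappa n^2}+\frac1\kappa\sum_je(X_jY)^2\Big).$$

The variables $Y$ and $X_jY$ have variance at most $1/4$. The variable $G$ is an $n$-Lipschitz function of $S$, so its variance within a class is at most $n^3/4$. Using (16) and $\alpha^2\le2/n$, we obtain
$$\mathbb E[Q_\kappa(\Delta);\mathcal E]\le Cn/(m\kappa^3).$$

On the other hand,
$$Q_\kappa(\Delta)\ge\tfrac12n\kappa^3\big(u^2+\lambda^2+\|v\|^2/n\big).$$
We have $\Delta_0=u$ and $\frac1n\sum_{j\ge1}\Delta_j^2=(u/2+\lambda)^2+\|v\|^2/n$. Finally, $y_0^\circ=y_0$ and $\mathbb E(y_j^\circ-y_j)^2\le1/(4m)$. These bounds give (7).

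*Part 2.* Make each file malicious independently with probability $\omega\in[1/2,2/3]$. Put $\zeta=\sqrt{(1-\omega)/\omega}$ for a malicious file and $\zeta=-\sqrt{\omega/(1-\omega)}$ for a benign file. Given the class, let each $\chi_j=2X_j-1$ have mean $\epsilon\zeta$, where $\epsilon=z/\sqrt n$ and $0<z\le1$.

The margins lie between $\epsilon/3$ and $\epsilon/\sqrt2$. For identical margins $x$,
$$N_{jk}=(n-2)\alpha\int_0^x(1-4s^2)^{(n-3)/2}ds\ge c_2z,$$
with an absolute constant $0<c_2\le1/3$. Choose $z=\kappa_*/c_2$, which is at most $1$ when $c_0$ is small. Both classes then satisfy the required bounds on $\kappa$ and on the margins.

Relative to the uniform distribution, one row has density
$$f_\omega=\sum_{D\subseteq\{1,\dots,n\}}\epsilon^{|D|}M_{|D|}(\omega)\prod_{j\in D}\chi_j,\qquad M_k(\omega)=\mathbb E\zeta^k.$$
The moments $M_0,M_1,M_2$ equal $1,0,1$ for every $\omega$, and $|M_k'|\le C2^k$. The arithmetic–geometric mean inequality gives $f_{1/2}\ge(1-\epsilon^2)^{n/2}\ge1/2$. By orthogonality, the chi-squared divergence of $f_{1/2+\delta}$ from $f_{1/2}$ is at most
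$$C\delta^2\sum_{k\ge3}\frac{(4z^2)^k}{k!}\le C'\delta^2z^6.$$

Take $\delta=c_3/(z^3\sqrt m)$ with a small absolute constant $c_3$. Then $\delta\le c_3$, and the two laws of the label matrix are within total variation distance $1/4$. So for one $\omega\in\{1/2,1/2+\delta\}$, any given estimator misses $\omega$ by at least $\delta/2$ with probability at least $3/8$.

By Chebyshev's inequality, the realized fraction satisfies
$$\Pr(|\pi_1-\omega|>\delta/4)\le4z^6/c_3^2,$$
which is at most $1/8$ when $c_0$ is small. Hence
$$\mathbb E\big[(\hat\pi_1-\pi_1)^2;\;|\pi_1-\omega|\le\delta/4\big]\ge\delta^2/64.$$
Some fixed assignment of true labels with $\pi_1\in[1/4,3/4]$ therefore has mean squared error at least $\delta^2/64=c_1/(m\kappa_*^6)$. ∎

## References

[1] P. Du, Z. Sun, H. Chen, J.-H. Cho, and S. Xu, "Statistical estimation of malware detection metrics in the absence of ground truth," *IEEE Trans. Inf. Forensics Security*, vol. 13, 2018.

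[2] S. Zhu *et al.*, "Measuring and modeling the label dynamics of online anti-malware engines," in *Proc. USENIX Security*, 2020.

[3] A. Jaffe, B. Nadler, and Y. Kluger, "Estimating the accuracies of multiple classifiers without labeled data," in *Proc. AISTATS*, 2015.

[4] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, 1976. See also F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003, Chs. 2 and 12.

[6] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Appl. Statist.*, vol. 28, 1979.

[7] A. Kantchelian *et al.*, "Better malware ground truth: Techniques for weighting anti-virus vendor labels," in *Proc. ACM AISec*, 2015.

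[8] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, 2009.

[9] T. Bonald and R. Combes, "A streaming algorithm for crowdsourced data classification," arXiv:1602.07107, 2016.

[10] N. C. Sevuktekin and A. C. Singer, "Unsupervised opinion aggregation – a statistical perspective," arXiv:2308.10386, 2023.

[11] I. Schiller *et al.*, "Bias due to composite reference standards in diagnostic accuracy studies," *Statist. Med.*, vol. 35, 2016.

[12] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

[13] J. Huh, J. P. Matherne, K. Mészáros, and A. St. Dizier, "Logarithmic concavity of Schur and related polynomials," *Trans. Amer. Math. Soc.*, vol. 375, 2022.

[14] D. Gale and H. Nikaidô, "The Jacobian matrix and global univalence of mappings," *Math. Ann.*, vol. 159, 1965.

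[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, Ch. 2.
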